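# Near-Optimal Evidence Verification over Text Spans: Adaptive Search Reduces to Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ding (2026) model evidence verification as containment queries on text spans. They select queries by a one-step rule, ESR, and leave multi-step guarantees open. We show that ESR can need $\Omega(n)$ calls on $n$ candidates when $O(\log n)$ suffice. For one target, we give a polynomial-time policy within an absolute constant of optimal, for every candidate family and all costs, in the worst case or under any prior. With $k$ targets and $e$ persistent verifier errors, the factor is polynomial in $k$ and $e$.

These guarantees follow from a general theorem on decision trees. Suppose the hypotheses have VC dimension $D$, and covering them by test outcomes has integrality gap $\alpha$. Then a compact linear program can be rounded to a decision tree that loses a factor $O(D^4\alpha)$ on every hypothesis simultaneously. The gap of this program always lies between $\Omega(\alpha)$ and $O(\alpha^5)$. The theorem also gives constant-factor approximations for decision trees with halfplanes, disks, or halfspaces in $\mathbb R^3$, and an $O(\log\mathrm{OPT})$-approximation of minimum depth for every class of bounded VC dimension.

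## 1 Introduction

A system that searches a document for evidence pays for each span it sends to a verifier. Liu and Ding (2026) introduced Online Evidence-Containment Prediction (OECP) to describe how these checks constrain one another. Their theory bounds the error of predicting the verifier's answers, while their application is to find evidence with few calls. They describe the link between the two as empirical. Their selection rule, Expected Search-space Reduction (ESR), is optimal only for the next step, and their verifier is assumed exact.

We study the total cost of verification. This is an optimal decision tree problem. For general tests its best polynomial-time approximation ratio is logarithmic, because it contains set cover. Set cover is easy on spans, but this does not repair the standard algorithms. They solve one covering problem each time they halve the set of hypotheses, so their guarantee stays logarithmic even if every cover is optimal.

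We remove this loss. Whenever fractional covers can be rounded within a constant, so can an entire adaptive strategy. The proof uses prediction to guide search. The policy predicts the unverified labels, plans as though its predictions were right, and audits them on a few time scales.

**Contributions.**

- **Search reduces to set cover.** We round a linear program to one deterministic decision tree, with a loss independent of the numbers of tests and hypotheses (Theorem 1). The gap of the program is bounded exactly when the set-cover gap is bounded (Theorem 2).
- **Near-optimal evidence verification.** On spans the loss is constant for any fixed numbers of targets and verifier errors. Polynomial dependence on the number of targets is necessary unless P = NP (Theorem 3). ESR can lose a factor $\Omega(n/\log n)$ (Proposition 1).
- **Geometric decision trees and active learning.** We obtain constant factors for disks and for halfspaces in dimension at most three. For bounded VC dimension and unit costs we obtain $O(\log\mathrm{OPT})$ (Corollary 2).

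## 2 Related Work

**Optimal decision trees.** With $N$ hypotheses, $O(\log N)$-approximations are known for worst-case cost (Arkin et al., 1998), for expected cost (Gupta et al., 2017), and for both together (Cicalese et al., 2014; Szyfelbein, 2026). They are optimal for general tests (Laber and Nogueira, 2004; Chakaravarthy et al., 2011). A uniform prior with unit costs allows $O(\log N/\log\log N)$ (Li et al., 2020). For set cover, geometry gives much better ratios (Brönnimann and Goodrich, 1995; Varadarajan, 2010; Chan et al., 2012). We know of no earlier result that transfers these ratios to adaptive search, in the worst case or under arbitrary priors.

**Search under partial orders.** Dereniowski (2008) gives an $O(\log n/\log\log n)$-approximation for worst-case, unit-cost search in a poset. Span families without partial overlaps correspond to edge search in trees. There, minimizing the expected number of queries is NP-hard and has a constant-factor approximation (Cicalese et al., 2011). Worst-case search in trees with costs has an $O(\sqrt{\log n})$-approximation (Dereniowski et al., 2017). We allow partial overlaps, which occur in the sentence-window families of Liu and Ding.

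**Relaxations and shattering.** Golinsky rounded a linear program for unit-cost vertex search in trees, losing a factor of two on every target (see Sadeh et al., 2025). Our guarantee has the same form, and our constraint resembles the ordering constraints used in scheduling. Checking a predicted labeling with a small set of queries goes back at least to Hegedűs (1995). Counting the sets shattered on both sides of a query is the standard proof of the Sauer–Shelah lemma. It has been used for prediction by Hanneke (2012), Alon et al. (2021), and Goel et al. (2023). We combine these ideas through a weighted potential that works across scales.

## 3 Adaptive Verification: Formulation and Theory

### 3.1 Sequential Evidence Localization

A span is an integer interval $[l,r)$. A set $G$ of target spans labels each candidate span $s$ by
$$h_G(s)=\mathbf 1\{\exists g\in G: g\subseteq s\}.$$
Our main theorem does not depend on this form, so we state the protocol for arbitrary labelings.

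> **Protocol 1: adaptive verification**
>
> **Candidates.** A set $\mathcal C$ of $n$ candidates, with rational costs $c(s)>0$.
>
> **Labelings.** A list $\mathcal H\subseteq\{0,1\}^{\mathcal C}$ of $N$ labelings, of VC dimension $D$. One labeling $h\in\mathcal H$ is hidden.
>
> **Goal.** A nonempty list $\mathcal B$ of *conflicts*. Each is a subset of $\mathcal H$ with between $2$ and $\kappa$ members.
>
> **Play.** The policy selects an unverified $s$, pays $c(s)$, and learns $h(s)$. The *version space* consists of the labelings consistent with the answers so far. The policy may stop when the version space contains no conflict. Its total payment is $\operatorname{cost}(h)$.

**In words.** A conflict is a group of labelings for which no single output is correct. To compute a function $f(h)$, take all pairs on which $f$ differs, so $\kappa=2$. This includes identifying $h$. It also includes finding the shortest positive candidate, which is the minimal oracle region of Liu and Ding. Unit costs count verifier calls, and span lengths count tokens.

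ESR stops at any inclusion-minimal positive candidate. That goal has $\kappa\le4$ for one target, and $\kappa\le k+1$ for $k$ targets that are themselves candidates (Lemma B.11).

### 3.2 Is One-Step Optimality Enough?

**Proposition 1 (ESR lower bound).** *For every positive multiple $K$ of four, there are $2K+1$ unit-cost candidates and a prior on one target with the following property. ESR, given exact posterior probabilities, makes more than $K/4$ calls in expectation. Another policy always identifies the target in $\lceil\log_2K\rceil$ calls.*

**Takeaway.** Even a perfect predictor does not give ESR a useful multi-step guarantee. ESR discards spans that partly overlap its incumbent, and these can be the only informative queries.

### 3.3 What Is the Right Benchmark?

For $U\subseteq\mathcal H$, let $\Delta(U)$ be the set of candidates on which $U$ is not unanimous. For nonnegative vectors on $\mathcal C$, write $|a\wedge b|=\sum_s\min\{a(s),b(s)\}$.

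A **fractional policy** has a vector $x_h\in\mathbb R_+^{\mathcal C}$ for each $h\in\mathcal H$. For each $B\in\mathcal B$ and $w\in\mathcal H$, it also has a probability vector $z_{B,w}$ supported on $\Delta(B\cup\{w\})$. These satisfy
$$|z_{B,w}\wedge x_u|+|z_{B,u}\wedge x_w|\ge1\qquad(B\in\mathcal B,\ u,w\in\mathcal H).\tag{1}$$
Its cost on $h$ is $c\cdot x_h$. With auxiliary variables for the minima, this is a linear program of polynomial size.

**Proposition 2 (Relaxation).** *Every policy gives a fractional policy with $c\cdot x_h=\operatorname{cost}(h)$ for all $h$. The same holds for a randomized policy and its expected costs.*

*Proof.* View a deterministic policy as a tree. Let $x_h$ indicate the candidates verified on the path of $h$. Let $z_{B,w}$ indicate the candidate at the first node that splits $B\cup\{w\}$. This node exists and lies on the common path of $B$. If it is no deeper than the node for $B\cup\{u\}$, then $u$ reaches it, and the first term of (1) is one. Otherwise the second term is one. The feasible set is convex, so we may average over random choices. ∎

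### 3.4 What Does Adaptivity Cost Beyond Set Cover?

An *outcome* is a pair $(s,b)\in\mathcal C\times\{0,1\}$. It costs $c(s)$ and *covers* the labelings with $h(s)=b$. For nonnegative weights $y$ on outcomes, put
$$y[h]=\sum_s y(s,h(s)),\qquad c\cdot y=\sum_{s,b}c(s)\,y(s,b).$$
An **$\alpha$-rounding** of $y$ is a subset of its support that costs at most $\alpha\,c\cdot y$ and covers every $h$ with $y[h]\ge1$. The **cover gap** $\alpha(\mathcal H)$ is the least $\alpha$ for which roundings exist for all costs and weights. Adaptivity plays no part in this definition.

> **Main result: search reduces to set cover**
>
> **Theorem 1 (Pointwise rounding).** *There is a universal constant $C$ with the following property. Given a fractional policy and a procedure that computes $\alpha$-roundings, one can construct a deterministic policy with*
> $$\operatorname{cost}(h)\le C\kappa D^4\alpha\;c\cdot x_h\qquad\text{for every }h\in\mathcal H.$$
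> *The running time and the number of calls to the procedure are at most $(4n)^{O(D)}$ times a polynomial in the input size.*
>
> **Corollary 1 (Approximation).** *Worst-case cost, and expected cost under any prior, can each be approximated within $C\kappa D^4\alpha$. This holds even against randomized policies.*

For the corollary, minimize $\max_h c\cdot x_h$ or $\sum_h p(h)\,c\cdot x_h$ over fractional policies, and apply Proposition 2 and Theorem 1.

The dependence on the cover gap cannot be removed. Let $\rho(\mathcal H)$ be the least factor for which pointwise rounding is possible for all costs, all goals with $\kappa=2$, and all fractional policies.

**Theorem 2 (Characterization).** *There is a universal constant $C'$ such that every $\mathcal H$ with at least two members satisfies*
$$\alpha(\mathcal H)/C'\le\rho(\mathcal H)\le C'\alpha(\mathcal H)^5.$$

**Takeaway.** The adaptive and non-adaptive gaps are polynomially equivalent, whatever the depth of the optimal tree.

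### 3.5 How Do Targets and Verifier Errors Enter?

Each candidate is verified at most once, so a wrong answer cannot be corrected by asking again. We model such errors by letting $h$ be the vector of answers that the verifier would return.

> **Main result: near-optimal verification on spans**
>
> **Theorem 3.** *Fix $k\ge1$ and $e\ge0$. Let $\mathcal C$ be any span family with any costs. Suppose each $h\in\mathcal H$ differs on at most $e$ candidates from some $h_G$ with $|G|\le k$. Then Theorem 1 and Corollary 1 hold in deterministic polynomial time with factor*
> $$O\bigl(\kappa\,k^5(e+1)^5\bigr).$$
> *Conversely, for $k\ge3$ and $\delta>0$, it is NP-hard to approximate the expected number of calls needed to find the shortest positive candidate within $k-1-\delta$, even when $e=0$.*

Liu and Ding (2026, Theorem 3) show that one target generates at most $m_{\rm eff}^2+1$ labelings, where $m_{\rm eff}\le n$ is the effective scale. For fixed $k$ and $e$, we can therefore list all the labelings allowed in Theorem 3 in polynomial time.

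When $e>0$, the answers may not determine the true target. The theorem then applies to any chosen decoding rule, such as returning the most probable region given all answers.

**Takeaway.** For one target, verification can be scheduled within an absolute constant of optimal, whether cost is measured in calls or tokens. For $k$ targets and an exact verifier, the best polynomial-time ratio for expected cost is $k^{\Theta(1)}$ unless P = NP.

### 3.6 What Holds Beyond Spans?

**Corollary 2.** *Let the goal be to compute any given function of $h$. The following decision trees can be constructed in expected polynomial time.*

1. *Suppose the hypotheses are points and the tests are halfplanes, disks, or halfspaces in $\mathbb R^3$, or these roles are exchanged. With arbitrary costs, worst-case cost and expected cost under any prior each have a constant-factor approximation.*
2. *For fixed $D$ and unit costs, there is a tree of depth $O\bigl(D^5\,\mathrm{OPT}\log(2D\,\mathrm{OPT})\bigr)$, where $\mathrm{OPT}$ is the minimum depth.*

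**Takeaway.** Part 1 includes minimum-depth classification of labeled points in the plane by line tests. It also includes exact pool-based active learning of disks and of halfspaces in $\mathbb R^3$.

## 4 Predict–Grow–Audit Verification

The policy maintains a mass $\mu(s)$ on each candidate, which represents a fractional plan to verify it. The plan grows in a direction that every labeling close to the current predictions can pay for from its fractional cost. Audits check whether the hidden labeling is in fact close. The difficulty is to bound the work wasted when an audit fails.

**The potential.** For $V\subseteq\mathcal H$ and a *scale* $\lambda\in\{2^j:j\in\mathbb Z\}$, define
$$S_r(V,\mu)=\sum_{\substack{I\subseteq\mathcal C,\ |I|=r\\ V\text{ shatters }I}}\ \prod_{s\in I}\mu(s),\qquad Z_\lambda(V,\mu)=\sum_{r=0}^D\left(\frac{S_r(V,\mu)}{\lambda^r}\right)^2.$$
If $V$ is nonempty, then $S_0=1$ and $Z_\lambda\ge1$. Write $V^{s,b}=\{h\in V:h(s)=b\}$.

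Lemma B.3 assigns each unresolved candidate one of at most $D$ scales, together with a *surprising label*. Observing that label reduces $Z_\lambda$ at that scale by at least a quarter. We predict the other label. Lemma B.2 shows that growth restores the potential only slowly, so few audits can fail.

> **Algorithm 1: one run with budget $L$**
>
> Set
> $$\eta=\frac1{1000D},\quad \varepsilon=\frac1{32(\kappa+1)D},\quad \sigma=\frac{\eta}{(4n)^{D}},\quad T=\frac n\sigma,\quad \theta=\frac{20L}{n}.$$
> Let $\mu_1\equiv1$, and let $V_1$ be the current version space. Each scale starts with an empty *window*, which is a set of steps.
>
> For $t=1,\dots,T$, put $y_t(s)=\theta\mu_t(s)/c(s)$ and do the following.
>
> **1. Predict.** Apply Lemma B.3 to $(V_t,\mu_t)$. This gives a set of scales $\Lambda_t$, and a scale $\lambda_t(s)$ and surprising label $b_t(s)$ for each $s\in\Delta(V_t)$. Add $t$ to the open window of each scale in $\Lambda_t$. Define the *loads*
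> $$\ell_{t,\lambda}(u)=\sum_{s:\ \lambda_t(s)=\lambda,\ u(s)=b_t(s)}y_t(s),\qquad \ell_t(u)=\sum_{\lambda\in\Lambda_t}\ell_{t,\lambda}(u).$$
>
> **2. Grow.** Let $A_t=\{u\in V_t:\ell_t(u)\le1/8\}$. If some conflict $B\subseteq V_t$ has $\sum_{v\in B}\ell_t(v)\le1/8$, apply Lemma B.1 to $(B,A_t,y_t)$ to get a probability vector $\nu_t$, and set $\mu_{t+1}=\mu_t+\sigma\nu_t$. Otherwise set $\mu_{t+1}=\mu_t$.
>
> **3. Audit.** Close each window $W$, of scale $\lambda$, that has reached $\lceil\eta\lambda/\sigma\rceil$ steps, and open an empty one in its place. Compute an $\alpha$-rounding $F_W$ of
> $$y_W(s,b)=\frac1{\varepsilon|W|}\sum_{t\in W}y_t(s)\,\mathbf 1\{\lambda_t(s)=\lambda,\ b_t(s)=b\}.$$
> Verify the candidates occurring in $F_W$, using cached answers where available. Call $W$ *refuted* if some outcome in $F_W$ matches the verifier's answer. Let $V_{t+1}$ be the version space after these audits.

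The full policy runs Algorithm 1 with $L=c_{\min}/2,\ c_{\min},\ 2c_{\min},\dots$ until the version space contains no conflict. Here $c_{\min}=\min_s c(s)$.

## 5 Conclusion

The containment geometry behind OECP also permits near-optimal scheduling of verifier calls. Two properties suffice: few sets of candidates are shattered, and fractional covers can be rounded. The second implies the first. The same argument therefore gives constant-factor decision trees for every family of binary tests whose covers can be efficiently rounded within a constant.

## Limitations

The proof gives $C\le10^8$, and we report no experiments, so the policy is not yet a practical replacement for ESR. The running time is exponential in $D$, and we do not claim that the exponents in Theorems 1–3 are optimal. Our noise model bounds the number of errors and does not cover a constant error rate. Competing policies must meet the goal on every labeling in $\mathcal H$.

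## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal C,\ n,\ c$ | Candidates, their number, their costs |
| $\mathcal H,\ N,\ D$ | Labelings, their number, their VC dimension |
| $\mathcal B,\ \kappa$ | Conflicts and their maximum size |
| $\Delta(U)$ | Candidates on which members of $U$ disagree |
| $x_h,\ z_{B,w}$ | A fractional policy |
| $\alpha(\mathcal H),\ \rho(\mathcal H)$ | Cover gap and pointwise rounding gap |
| $\mu,\ S_r,\ Z_\lambda$ | Mass, weight of shattered $r$-sets, potential at scale $\lambda$ |
| $y_t,\ y_W$ | Weights on candidates at step $t$, weights on outcomes for window $W$ |

A vector applied to a set denotes its sum over that set.

## B Complete Proofs

| Main claim | Proof | Key ingredients |
|---|---|---|
| Theorem 1 | B.1–B.6 | Minimax direction, shattering potential, audit counting |
| Theorem 2 | B.7–B.8 | Covers as certificates, nets |
| Theorem 3 | B.9–B.12 | Quadrant covers, repeated rounding |
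| Proposition 1 | B.13 | Sliding windows |
| Corollary 2 | B.14 | Geometric covers, nets |

### Part I: The Rounding Theorem

**Proof architecture.** This part uses only the finite minimax theorem and polynomial-time linear programming. Lemma B.1 gives a direction of growth that all labelings of small load can pay for. Lemmas B.2–B.4 show that most steps are confirmed by their audits. If a conflict survived a run, the hidden labeling would pay for more growth than its fractional cost allows (Lemma B.5).

**Lemma B.1 (A common direction).** *Let $B$ be a conflict, let $A\subseteq\mathcal H$ be nonempty, and let $y\in\mathbb R_+^{\mathcal C}$. Suppose $y(\Delta(B\cup\{w\}))\le1/4$ for all $w\in A$. Then there is a probability vector $\nu$ on $\mathcal C$ such that*
$$\nu\{s:y(s)<x_u(s)\}\ge1/4\qquad\text{for all }u\in A.$$
*It can be computed in polynomial time from $B$, $A$, and the fractional policy.*

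*Proof.* For $w,u\in A$, put $M(w,u)=|z_{B,w}\wedge x_u|$. By (1), every distribution $p$ on $A$ satisfies $p^\top Mp\ge1/2$. The minimax theorem therefore gives a distribution $q$ on $A$ with $\sum_wq(w)M(w,u)\ge1/2$ for all $u\in A$. Put $\nu=\sum_wq(w)z_{B,w}$.

Fix $u$, and let $E=\{s:y(s)<x_u(s)\}$. On $E$, bound each minimum in $M(w,u)$ by $z_{B,w}(s)$. Outside $E$, the minimum is at most $y(s)$, and it vanishes off $\Delta(B\cup\{w\})$. Hence $M(w,u)\le z_{B,w}(E)+1/4$. Averaging over $q$ gives $\nu(E)\ge1/4$. ∎

The hypothesis holds in the Grow step. For $w\in A_t$, every $s\in\Delta(B\cup\{w\})$ lies in $\Delta(V_t)$, and some member of $B\cup\{w\}$ gives it the label $b_t(s)$. Thus
$$y_t(\Delta(B\cup\{w\}))\le\ell_t(w)+\sum_{v\in B}\ell_t(v)\le\tfrac14.$$

**Shattering identities.** Fix a nonempty $V$ and $\mu>0$, and abbreviate $S_r=S_r(V,\mu)$. Let $E_r(s)$ be the total weight of the $r$-sets $I\not\ni s$ for which $V$ shatters $I\cup\{s\}$. Directly from the definitions,
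$$E_r(s)\le S_r,\qquad \frac{\partial S_{r+1}}{\partial\mu(s)}=E_r(s),\qquad \sum_s\mu(s)E_r(s)=(r+1)S_{r+1}.\tag{2}$$
If both $V^{s,0}$ and $V^{s,1}$ shatter $I$, then $s\notin I$ and $V$ shatters $I\cup\{s\}$. Inclusion–exclusion gives
$$E_r(s)\ge S_r(V^{s,0},\mu)+S_r(V^{s,1},\mu)-S_r.\tag{3}$$
Let $d\le D$ be the VC dimension of $V$. Put $\phi_r=S_r/S_{r-1}>0$ for $1\le r\le d$, and $\phi_{d+1}=0$. At a given scale $\lambda$, write $a_r=S_r\lambda^{-r}$. Then $Z_\lambda=\sum_{r\le d}a_r^2$ and $a_r/a_{r-1}=\phi_r/\lambda$.

**Lemma B.2 (Slow growth).** *Let $V$ be nonempty, $0\le\mu\le\mu'$, and $\mu'>0$. Summing over all scales,*
$$\sum_\lambda\lambda\ln\frac{Z_\lambda(V,\mu')}{Z_\lambda(V,\mu)}\le6D\,\|\mu'-\mu\|_1.$$

*Proof.* At any positive mass vector, (2) gives
$$0\le\lambda\frac{\partial\ln Z_\lambda}{\partial\mu(s)}\le\frac{2\sum_{r=1}^d a_ra_{r-1}}{Z_\lambda}\le2\sum_{r=1}^d\min\left\{\frac{\phi_r}\lambda,\frac\lambda{\phi_r}\right\}.$$
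The last step uses $Z_\lambda\ge\max\{a_r^2,a_{r-1}^2\}$.

For fixed $r$, let $\xi\in(1/2,1]$ be the largest value of $\phi_r/\lambda$ that is at most one. Summing the minimum over scales gives two geometric series, with total $2\xi+1/\xi\le3$. The displayed derivatives therefore sum to at most $6D$. Integrate along the segment from $\mu$ to $\mu'$. All terms are nonnegative, so the sum and the integral commute. ∎

**Lemma B.3 (Prediction with few scales).** *Let $V$ be nonempty, $\mu\ge1$, and $\mu(\mathcal C)\le2n$. There is a set $\Lambda$ of at most $D$ scales, all in $[(4n)^{-D},n]$, such that each $s\in\Delta(V)$ has a scale $\lambda(s)\in\Lambda$ and a label $b(s)$ with*
$$Z_{\lambda(s)}\bigl(V^{s,b(s)},\mu\bigr)\le\tfrac34Z_{\lambda(s)}(V,\mu),\tag{4}$$
$$\mu\{s:\lambda(s)=\lambda\}\le16D\lambda\qquad(\lambda\in\Lambda).\tag{5}$$

*Proof.* If $d=0$, then $\Delta(V)$ is empty, and we take $\Lambda=\varnothing$. Assume $d\ge1$.

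**Step 1. The scales.** Let $\lambda_r$ be the scale in $(\phi_r/4,\phi_r/2]$, and put $\Lambda=\{\lambda_1,\dots,\lambda_d\}$. By (2), $\phi_r\le2n$. Since $S_r\ge1$ and $S_{r-1}\le(2n)^{r-1}$, we also have $\phi_r\ge(2n)^{1-D}$. This gives the stated range.

**Step 2. Balanced candidates have small mass.** Fix $\lambda\in\Lambda$, and write $Z=Z_\lambda(V,\mu)$. Call $s$ *balanced at $\lambda$* if $Z_\lambda(V^{s,b},\mu)>\frac34Z$ for both labels $b$. Let $\lambda'$ be the next smaller element of $\Lambda$, or zero if there is none. We claim that
$$\mu\{s:s\text{ is balanced at }\lambda\}\le16D\lambda'.\tag{6}$$

Let $s$ be balanced. Put $a_r^b=S_r(V^{s,b},\mu)\lambda^{-r}$ and $e_r(s)=E_r(s)\lambda^{-r}$. Since $a_r^b\le a_r$, we have $\sum_ra_r^ba_r>\frac34Z$ for both $b$. By (3),
$$\sum_{r=0}^d e_r(s)a_r>Z/2.$$
Let $R=\{0\le r\le d:\phi_{r+1}<2\lambda\}$. For $r\notin R$ we have $a_{r+1}\ge2a_r$, so $e_r(s)a_r\le a_r^2\le a_{r+1}^2/4$. These indices contribute at most $Z/4$ in total. Hence
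$$\sum_{r\in R}e_r(s)a_r>Z/4.\tag{7}$$

If $r\in R$ and $r<d$, then $\lambda_{r+1}<\lambda$, so $\phi_{r+1}<4\lambda_{r+1}\le4\lambda'$. Also $\phi_{d+1}=0$. Summing over all candidates and using (2),
$$\sum_s\mu(s)\sum_{r\in R}e_r(s)a_r=\sum_{r\in R}(r+1)\phi_{r+1}a_r^2\le4D\lambda'Z.$$
Together with (7), this proves (6).

**Step 3. The assignment.** By (6), no candidate is balanced at the smallest scale of $\Lambda$. Let $\lambda(s)$ be the largest scale of $\Lambda$ at which $s$ is not balanced, and let $b(s)$ be a label that witnesses this. Then (4) holds.

A candidate assigned to any scale but the largest is balanced at the next larger one, so (6) gives (5). For the largest scale, use $\mu(\Delta(V))=S_1=\phi_1<4\lambda_1\le4\max\Lambda$. ∎

The lemma applies throughout a run, because $\mu_t\ge1$ and $\mu_t(\mathcal C)\le n+\sigma T=2n$.

Call a step *clean* if, at the end of the run, every window containing it is closed and unrefuted.

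**Lemma B.4 (Most steps are clean).** *For every hidden labeling, at least $T/2$ steps of a run are clean.*

*Proof.* **Step 1. Total variation.** For each scale $\lambda$, follow $\ln Z_\lambda(V,\mu)$ through the run. Start at $(V_1,0)$, where its value is zero, and first raise the mass to $\mu_1$. The value rises when mass is added, falls when the version space shrinks, and is never negative. Its total variation $\mathrm{TV}_\lambda$ is therefore at most twice its total rise. The total mass added is at most $2n$, so Lemma B.2 gives
$$\sum_\lambda\lambda\,\mathrm{TV}_\lambda\le24Dn.\tag{8}$$

**Step 2. A refuted window causes variation.** Let $W$ be a refuted window of scale $\lambda$, and let $t'-1$ be its last step. The refuting outcome $(s,b)$ lies in the support of $y_W$. Thus some $t\in W$ has $\lambda_t(s)=\lambda$ and $b_t(s)=b$. Put $Z=Z_\lambda(V_t,\mu_t)$. Since $V_{t'}\subseteq V_t^{s,b}$, inequality (4) gives $Z_\lambda(V_{t'},\mu_t)\le\frac34Z$.

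The function $Z_\lambda(V,\cdot)$ is a polynomial whose coefficients are nonnegative and nondecreasing in $V$. An increase of $\mu$ therefore raises it no more for $V_{t'}$ than for any $V_j\supseteq V_{t'}$. Hence
$$Z_\lambda(V_{t'},\mu_{t'})\le\tfrac34Z+\sum_{j=t}^{t'-1}\bigl[Z_\lambda(V_j,\mu_{j+1})-Z_\lambda(V_j,\mu_j)\bigr].\tag{9}$$

Suppose $\ln Z_\lambda$ has variation less than $0.1$ during steps $t,\dots,t'-1$. Then $Z_\lambda$ stays between $Z\exp(-0.1)$ and $Z\exp(0.1)$. The left side of (9) exceeds $0.9Z$. Since $X-Y\le X\ln(X/Y)$ for $X\ge Y>0$, the sum in (9) is at most $0.1\exp(0.1)Z<0.12Z$. This contradicts (9), so the variation is at least $0.1$.

**Step 3. Counting.** Windows of the same scale span disjoint intervals of steps. By (8) and Step 2, the scales of all refuted windows sum to at most $240Dn$.

Every scale in use satisfies $\eta\lambda/\sigma\ge1$, so a closed window has at most $2\eta\lambda/\sigma$ steps. Refuted windows thus contain at most $480\eta DT$ steps.

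At the end, each scale has one open window, with fewer than $\eta\lambda/\sigma$ steps. Only scales $\lambda\le n$ are used, so these windows contain at most $2\eta T$ steps. Finally, $480\eta D+2\eta<1/2$. ∎

**Lemma B.5 (A sufficient budget finishes the search).** *If the hidden labeling $h$ has $c\cdot x_h\le L$, then $V_{T+1}$ contains no conflict.*

*Proof.* Suppose $V_{T+1}$ contains a conflict $B^*$, and put $U=B^*\cup\{h\}$.

Each $u\in U$ agrees with every answer in the run. If a window $W$ of scale $\lambda$ is closed and unrefuted, then $F_W$ does not cover $u$. Hence $y_W[u]<1$, which means
$$\sum_{t\in W}\ell_{t,\lambda}(u)<\varepsilon|W|.$$
Each step belongs to at most $D$ windows. Summing over closed unrefuted windows and over $U$,
$$\sum_{t\text{ clean}}\ \sum_{u\in U}\ell_t(u)\le(\kappa+1)\varepsilon DT=T/32.$$
So at most $T/4$ clean steps have $\sum_{u\in U}\ell_t(u)>1/8$. By Lemma B.4, at least $T/4$ steps have $\sum_{u\in U}\ell_t(u)\le1/8$.

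At each such step, $h\in A_t$, and the Grow step finds a conflict because $B^*$ qualifies. Whichever conflict it uses, Lemma B.1 shows that it adds mass at least $\sigma/4$ to candidates with $y_t(s)<x_h(s)$. The total mass added under this condition is at least $\sigma T/16=n/16$.

The condition is equivalent to $\mu_t(s)<c(s)x_h(s)/\theta$. The mass of $s$ starts at one and grows by at most $\sigma\le1$ per step. So at most $c(s)x_h(s)/\theta$ is added to $s$ under this condition. Summing over $s$,
$$\frac n{16}\le\frac{c\cdot x_h}{\theta}\le\frac n{20},$$
a contradiction. ∎

**Theorem B.6 (Theorem 1, with the fractional bound).** *On hidden labeling $h$, the weights rounded by the full policy satisfy*
$$\sum_W c\cdot y_W\le C\kappa D^4\,c\cdot x_h.\tag{10}$$
*Consequently, Theorem 1 holds.*

*Proof.* A closed window of scale $\lambda$ has $\lambda\le\sigma|W|/\eta$. By (5),
$$c\cdot y_W\le\frac{16D\lambda\theta}{\varepsilon}\le\frac{16D\theta\sigma}{\eta\varepsilon}\,|W|.$$
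In one run, $\sum_W|W|\le DT$. The total for that run is at most
$$\frac{16D^2\theta n}{\eta\varepsilon}=10{,}240{,}000\,(\kappa+1)D^4L.$$

Taking $u=w=h$ in (1) shows that $c\cdot x_h\ge c_{\min}/2$. By Lemma B.5, the last budget used is at most $2\,c\cdot x_h$, so the budgets sum to at most $4\,c\cdot x_h$. This proves (10) with $C=10^8$. Each audit pays at most $\alpha\,c\cdot y_W$, which gives the cost bound in Theorem 1.

There are polynomially many runs, each with $T=1000Dn(4n)^D$ steps. Each step enumerates sets of at most $D$ candidates, solves at most one matrix game, and requests at most $D$ roundings. The matrix games depend only on the fractional policy and on subsets of $\mathcal H$, so each $\nu_t$ has polynomial bit length. Running the policy on all $h\in\mathcal H$, with the computation shared along common histories, produces its decision tree. ∎

### Part II: Cover Gaps and Consequences

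**Imported facts.**

- **Nets** (Haussler and Welzl, 1987; Blumer et al., 1989). Take a probability measure on a finite range space of VC dimension $D\ge1$, and $0<\delta\le1$. A sample of size $O((D/\delta)\log(2/\delta))$ meets every range of measure at least $\delta$, with probability at least $1/2$.
- **Balanced matrices** (Berge, 1972; Fulkerson et al., 1974). Suppose a $0/1$ matrix $M$ has no square submatrix of odd order with exactly two ones in each row and column. Then $\{y\ge0:My\ge\mathbf 1\}$ has integral vertices.
- **Halfspace covers** (Chan et al., 2012). Weighted covering of points in $\mathbb R^3$ by halfspaces has a randomized polynomial-time algorithm whose expected cost is $O(1)$ times the fractional optimum.
- **Hypergraph vertex cover** (Dinur et al., 2005). For $k\ge3$ and $\delta>0$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\delta$.

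We apply the first fact to the ranges $\{(s,h(s)):s\in\mathcal C\}$, one for each $h\in\mathcal H$, on the set of outcomes. Their VC dimension is $D$, since no range contains both outcomes of a candidate.

**Lemma B.7 (The cover gap bounds the dimension).** $D<4\alpha(\mathcal H)$.

*Proof.* Take unit costs and a shattered set $I$ of size $D$. Put weight $2/D$ on each outcome $(s,1)$ with $s\in I$, for a total cost of two. Suppose a rounding uses at most $D/2$ of these outcomes. Take a labeling whose ones within $I$ are exactly the unused candidates. It has weight at least one and is not covered, a contradiction. Thus $2\alpha(\mathcal H)>D/2$. ∎

**B.8 Proof of Theorem 2.** The upper bound follows from Theorem 1 and Lemma B.7. For the lower bound, write $\rho=\rho(\mathcal H)$.

**Step 1. Weights that avoid one labeling.** Suppose $y[v]=0$ for some $v\in\mathcal H$. We show that $y$ has a $\rho$-rounding. Take as conflicts the pairs $\{v,h\}$ with $y[h]\ge1$. If there are none, the empty set is a rounding.

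Set $x_v(s)=y(s,1-v(s))$, and $x_u\equiv1$ for $u\ne v$. Each conflict $B$ has $x_v(\Delta(B))\ge1$. We can therefore choose every $z_{B,w}\le x_v$ supported on $\Delta(B)$, and (1) holds.

Raise the costs outside the support of $x_v$ above $\rho\,c\cdot y$. This does not change $c\cdot x_v=c\cdot y$. By the definition of $\rho$, some policy pays at most $\rho\,c\cdot y$ on $v$. The candidates $s$ that it verifies on $v$ lie in the support of $x_v$, and they separate $v$ from every $h$ with $y[h]\ge1$. The outcomes $(s,1-v(s))$ form the required rounding.

The weights in Lemma B.7 avoid any labeling that vanishes on $I$. Hence $D<4\rho$.

**Step 2. General weights.** Let $U=\{h:y[h]\ge1\}$, and assume it is nonempty. Scale $y$ down until $\min_{h\in U}y[h]=1$, attained at $v$. Write $y=y'+y''$, where $y'$ is carried by the outcomes that cover $v$. Then $y'$ has total weight one, and $y''[v]=0$.

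Step 1, applied to $2y''$, covers every $h$ with $y''[h]\ge1/2$ at cost at most $2\rho\,c\cdot y$. Every other $h\in U$ has $y'[h]>1/2$.

Delete from $y'$ the outcomes that cost more than $4\,c\cdot y$. Their total weight is less than $1/4$. A $1/4$-net for the remaining measure, normalized, covers the rest of $U$. It has $O(D)$ outcomes and costs $O(D)\,c\cdot y$. Therefore $\alpha(\mathcal H)\le2\rho+O(D)=O(\rho)$. ∎

**Lemma B.9 (Covers for $k$ targets).** *For span labelings $h_G$ with $|G|\le k$, a $(2k+1)$-rounding can be computed in polynomial time.*

*Proof.* **Part A: quadrants.** Index the rows and columns of a matrix by points in the plane. Let the entry $(q,p)$ be one exactly when $q\le p$ coordinatewise. We check that this matrix is balanced.

A forbidden submatrix is a union of cycles, one of which has at least three rows. In that cycle, take a row with the largest first coordinate. Its two columns $p,p'$ dominate every row of the cycle in the first coordinate. Say $p_2\le p'_2$. Then both rows that meet $p$ also meet $p'$. The cycle thus has only two rows, a contradiction.

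It follows that a fractional hitting set for quadrants of one orientation can be replaced, by linear programming, with an integral one in its support and of no greater cost.

**Part B: spans.** List the inclusion-minimal members of $G$ as $[l_i,r_i)$, for $1\le i\le j\le k$, with both endpoints increasing. Put $l_0=-\infty$ and $r_{j+1}=\infty$. The positive spans $[l,r)$ form the union of the $j$ quadrants
$$\{l\le l_i,\ r\ge r_i\},\qquad1\le i\le j.$$
The negative spans form the union of the $j+1$ quadrants
$$\{l>l_i,\ r<r_{i+1}\},\qquad0\le i\le j.$$
If $y[h_G]\ge1$, one of these quadrants has weight at least $1/(2k+1)$. Here weight is measured by $y(\cdot,1)$ for the first kind and by $y(\cdot,0)$ for the second.

Apply Part A to all such heavy quadrants of the first kind, with weights $(2k+1)y(\cdot,1)$. Do the same for the second kind, with weights $(2k+1)y(\cdot,0)$. The two resulting sets of outcomes together cost at most $(2k+1)\,c\cdot y$. ∎

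**Lemma B.10 (Persistent errors).** *Let $e\ge1$. An $\alpha$-rounding procedure for $\mathcal H$ gives a $(4e+2(e+1)\alpha)$-rounding procedure for all labelings within Hamming distance $e$ of $\mathcal H$.*

*Proof.* First select all outcomes of weight at least $1/(4e)$. They cost at most $4e\,c\cdot y$. Call the other outcomes light. Then repeat the following $e+1$ times: restrict $2y$ to the light outcomes not yet selected, and select an $\alpha$-rounding for $\mathcal H$. The total cost is as stated.

Suppose $y[h']\ge1$ and the first selection does not cover $h'$. Let $h\in\mathcal H$ be within distance $e$ of $h'$. The light outcomes covering $h$ have weight at least $3/4$. While at most $e$ of them have been selected, the rest have weight at least $1/2$, so the next round selects another. In the end, at least $e+1$ selected outcomes cover $h$. They belong to distinct candidates, so one of them covers $h'$. ∎

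**Lemma B.11 (Conflicts for ESR's goal).** *Assume the verifier is exact, every target set is nonempty, and the whole document is a candidate. For the goal of returning an inclusion-minimal positive candidate, we may take $\kappa\le k+1$ if there are at most $k$ targets and all are candidates. We may take $\kappa\le4$ if there is one arbitrary target.*

*Proof.* We must show that a set $V$ with no common answer has a small subset with no common answer. In the first case each labeling has at most $k$ answers. Take one labeling in $V$ and, for each of its answers, a labeling that rejects it.

In the second case, choose a target for each labeling in $V$. Let $[a,b)$ be the smallest span containing all these targets. Two members of $V$ determine its endpoints. Any answer common to these two is among the minimal candidates $s_1,\dots,s_p$ containing $[a,b)$, which we list from left to right.

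A target $g$ rejects $s_i$ only if $g\subseteq[l,r)\subsetneq s_i$ for some candidate $[l,r)$. Minimality of $s_i$ forces $r<b$ or $l>a$. If $r<b$, then $g$ rejects all of $s_1,\dots,s_i$. If $l>a$, it rejects all of $s_i,\dots,s_p$. Every $s_i$ is rejected by some member of $V$. Two further members, with the longest rejected prefix and the longest rejected suffix, therefore reject them all. ∎

**B.12 Proof of Theorem 3.** Lemmas B.9 and B.10 give polynomial-time roundings with $\alpha\le10k(e+1)$. Lemma B.7 gives $D<4\alpha$. Theorem 1 now yields the stated factor and running time.

For hardness, take a $k$-uniform hypergraph, and make each vertex a token. The candidates are the one-token spans and the whole document, all at unit cost. For each edge, include the labeling whose targets are its $k$ tokens. Also include the labeling $h_0$ whose only target is the whole document, and put all prior mass on $h_0$.

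The shortest positive candidate is the document for $h_0$, and a token for every other labeling. On $h_0$, a policy must therefore verify a vertex cover. Conversely, it may verify any vertex cover first and continue only if some answer is positive. The optimal expected cost equals the minimum size of a vertex cover, and the imported hardness applies. ∎

**B.13 Proof of Proposition 1.** We first recall ESR. It starts with the whole document as incumbent and all other candidates active. Suppose $A$ is the active set, $b(s)$ counts the active candidates contained in $s$, and $p(s)$ is the probability that $s$ is positive. ESR verifies an active candidate minimizing
$$\mathcal L(s)=p(s)\,(b(s)-1)+(1-p(s))\,(|A|-b(s)).$$
After a positive answer, only proper subspans of $s$ remain active.

Take the document $[0,2K)$. For $1\le i\le K$, add the window $s_i=[i,K+i)$ and the token $g_i=[K+i-1,K+i)$. The target is uniform on the $g_i$. The windows are pairwise incomparable, and $g_j\subseteq s_i$ exactly when $j\le i$. Binary search over the windows identifies the target in $\lceil\log_2K\rceil$ calls.

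At ESR's first decision,
$$\mathcal L(s_i)=\frac{2i^2+i}{K}-3i+2K-1,\qquad\mathcal L(g_i)=2K-3+\frac1K.$$
The unique minimizer is $s_J$ with $J=3K/4$, where the value is $7K/8-1/4$. Its answer is positive with probability $3/4$. In that case the active set consists of $J$ equally likely tokens. Identifying the target then takes at least $(J-1)/2$ further calls in expectation. The total is at least $1+\frac38(J-1)>K/4$. ∎

**B.14 Proof of Corollary 2.** **Part 1.** On a finite point set in $\mathbb R^3$, both outcomes of a halfspace test are halfspaces. The imported covering algorithm, restricted to the support of $y$ and repeated until its cost is small, computes $O(1)$-roundings. Halfplanes are a special case. Disks and their complements become halfspaces under $(p_1,p_2)\mapsto(p_1,p_2,p_1^2+p_2^2)$.

Now suppose the hypotheses are halfspaces and the tests are points. Perturb the hypotheses, preserving their labels, so that no boundary is vertical or passes through a test point. Split them into upper and lower halfspaces. Point–plane duality reduces each part to the previous case, and the union of the two roundings is an $O(1)$-rounding. In all cases $D=O(1)$ by Lemma B.7, so Corollary 1 applies.

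**Part 2.** With unit costs, let $y_W$ have total weight $\omega$. If $\omega<1$, the empty set is a rounding. Otherwise a $(1/\omega)$-net for $y_W/\omega$ is a rounding of size $O(D\omega\log(2\omega))$, and it can be found by sampling and checking.

Take a fractional policy with $\max_h c\cdot x_h\le\mathrm{OPT}$. Inequality (10) does not depend on the sizes of the roundings. It shows that the values $\omega$ along any path sum to $O(D^4\,\mathrm{OPT})$. The depth is therefore $O\bigl(D^5\,\mathrm{OPT}\log(2D\,\mathrm{OPT})\bigr)$. ∎
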